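\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\xH}{x_{\mathrm{H}}}
\newcommand{\JH}{J_{\mathrm{H}}}
\newcommand{\Je}{J_{\mathrm{e}}}
\newcommand{\Jp}{J_{\mathrm{p}}}
\newcommand{\Jr}{J_{\mathrm{ratio}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
On the Advantage of Event-Based Sampling for Integrator Systems:\\
A Short Proof of the Tight Bounds
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampled-data linear-quadratic-Gaussian (LQG) control of an $n$-dimensional integrator with positive definite cost and noise matrices.
Thelander Andr\'en, Bernhardsson, Cervin and Soltesz showed that the cost due to sampling is larger for periodic than for optimal event-based sampling, at equal average rate, by a factor in $[1+\frac{2}{n},3)$ if $n\geq2$ and by the factor $3$ if $n=1$, and that these bounds are tight.
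We give a short, self-contained proof of this theorem, including its extremal cases.
The proof never determines the optimal sampling scheme, and it needs no verification theorem and no Riccati-like equation.
It applies It\^o's formula to two polynomials of degree four.
One of them bounds the cost of every scheme from below, and the other bounds from above the cost of triggering on the running cost itself.
\end{abstract}

\section{INTRODUCTION}
Sampling at a fixed period ignores what the plant is doing.
If each transmission has a price, it is natural to transmit only when an error has grown large, and to ask how much this saves.
For a scalar integrator, {\AA}str\"om and Bernhardsson \cite{ab02} found that a threshold rule lowers the variance by a factor of three at equal average rate.
Second-order systems were treated in \cite{meng12}.
The controller structure of Mirkin \cite{mir17} carries the comparison over to LQG control with output feedback, and Goldenshluger and Mirkin \cite{gm17} proved the threshold rule optimal in that setting for a scalar integrator.
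In $n$ dimensions with isotropic cost and noise the factor is $1+\frac2n$; see \cite{toivo12,gm17} and the account in \cite{meister23}.

Integrators with general positive definite cost matrix $Q$ and noise intensity $R$ were settled by Thelander Andr\'en, Bernhardsson, Cervin and Soltesz \cite[Thm.~5]{source}.
For $n\geq2$ the factor lies in $[1+\frac2n,3)$, and neither end can be improved.
Their proof first solves the optimal sampling problem.
It takes from Henningsson \cite[Paper~II]{toivo12} a verification theorem, an explicit value function, and the division of the optimal cost into a state part and a sampling part.
All of these enter through the solution $P$ of a Riccati-like equation.
The bounds then follow from a norm inequality for the eigenvalues of $RP$, and a Jordan form argument translates the extremal cases into conditions on $RQ$.

Related problems arise in the discretization of stochastic integrals.
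Fukasawa \cite{fuk12} obtains lower bounds there by comparing moments of increments.
Fukasawa and Ob{\l}\'oj \cite[Lemma~3.3]{fo15} use It\^o's formula and Jensen's inequality to show that spheres are optimal in the isotropic case.
Gobet and Landon \cite{gl14} prove asymptotic optimality of ellipsoids in the anisotropic case, where the ellipsoid again comes from a nonlinear matrix equation.

Our contribution is a proof of \cite[Thm.~5]{source} in which the optimal ellipsoid plays no part.
We enclose the factor between two explicit functions of the eigenvalues of $RQ$, which agree in both extremal cases.
The upper estimate adapts the moment comparison of \cite{fuk12,fo15}.
The lower estimate multiplies the trigger function by a quadratic form chosen to produce the right Laplacian, a classical device for Poisson problems on ellipsoids \cite{agv04,gzyl02}.
The only result we take for granted beyond elementary facts is It\^o's formula.

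\section{PROBLEM FORMULATION}
\subsection{The Controller Structure}
The controller in \cite{source} consists of a Kalman--Bucy filter at the sensor and a simulation of the closed loop at the actuator.
At each sampling time $t_i$, the state of the simulation is set equal to that of the filter.
For an integrator plant, the difference $\xH$ between the two states integrates the measurement update of the filter, which is white noise.
Hence
\begin{align*}
\xH(t)=R^{\frac12}\bigl(W(t)-W(t_i)\bigr),\qquad t_i\leq t<t_{i+1},
\end{align*}
where $W$ is a standard $n$-dimensional Brownian motion with respect to the information available at the sensor.
The cost due to sampling is
\begin{align*}
\JH=\limsup_{T\to\infty}\frac{C_T}{T},\qquad
C_T=\E\int_0^T \xH^\intercal Q\xH\,dt .
\end{align*}
As in \cite[Remark~2]{source}, $Q\succ0$ and $R\succ0$ throughout.
The interpretation of $\JH$ as the LQG cost in excess of that of the continuous-time controller is due to \cite{mir17,gm17}.
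We do not use it, since the theorem in \cite{source} is a statement about $\JH$ alone.

\subsection{The Performance Ratio}
A \emph{sampling scheme} is a sequence of stopping times $0=t_0<t_1<\cdots$ that tends to infinity almost surely, where infinite values are allowed.
With $N_T$ the number of sampling times in $[0,T]$, its average rate is
\begin{align*}
f=\limsup_{T\to\infty}\frac{\E N_T}{T}.
\end{align*}

Fix an average period $h>0$.
Under periodic sampling, $\E[\xH^\intercal Q\xH]=\Tr(RQ)(t-t_i)$ on $[t_i,t_{i+1})$, so $\JH=\Jp h$ with $\Jp=\frac12\Tr(RQ)$.
The corresponding coefficient for optimal event-based sampling, and the performance ratio, are
\begin{align*}
\Je=\frac1h\inf\{\JH : f=1/h\},\qquad \Jr=\frac{\Jp}{\Je}.
\end{align*}
In \cite{source}, the optimal scheme minimizes $\JH+\rho f$ for a price $\rho>0$.
Such a scheme minimizes $\JH$ among all schemes with the same rate, so the two definitions of $\Je$ agree.
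Section~\ref{sec:closed} confirms this by recovering the formula for $\Je$ given there.

\section{A DIRECT APPROACH TO THE PERFORMANCE BOUNDS}
\subsection{An Identity for the Increments}
Choose an orthogonal matrix $U$ such that $S=R^{\frac12}U$ satisfies
\begin{align*}
S^\intercal QS=\Lambda=\diag\{\lambda_j\},\qquad \lambda_1\geq\dots\geq\lambda_n>0 .
\end{align*}
The $\lambda_j$ are the eigenvalues of $RQ$.
Put $x=S^{-1}\xH$, and write $W$ again for the standard Brownian motion $U^\intercal W$.
Then $x(t)=W(t)-W(t_i)$ on $[t_i,t_{i+1})$, and the running cost is
\begin{align*}
\xH^\intercal Q\xH=q(x),\qquad q(x)=\sum_{j=1}^n\lambda_jx_j^2 .
\end{align*}
The sampling times cut $[0,T]$ into $N_T$ intervals, over which $W$ has the increments
\begin{align*}
\xi_i=W(\min\{t_{i+1},T\})-W(t_i),\qquad 0\leq i<N_T .
\end{align*}
Sums over $i$ always run over this range.
We write $\Lap=\frac12\Delta$ for half the Laplacian.

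\begin{lemma}\label{lem:ito}
For every sampling scheme and every polynomial $g$ with $g(0)=0$,
\begin{align}\label{eq:ito}
\E\sum_i g(\xi_i)=\E\int_0^T(\Lap g)(x(t))\,dt .
\end{align}
\end{lemma}
\begin{proof}
It\^o's formula on each interval gives, after summation,
\begin{align*}
\sum_i g(\xi_i)=\int_0^T\nabla g(x)^\intercal dW+\int_0^T(\Lap g)(x)\,dt .
\end{align*}
On $[0,T]$ we have $|x(t)|\leq2\max_{\tau\leq T}|W(\tau)|$, and this maximum has finite moments of all orders.
Both integrals are therefore integrable, and the first has mean zero.
\end{proof}

\subsection{The Tight Bounds}
Statements (i)--(iii) below contain \cite[Thm.~5]{source}, together with the converses of its extremal cases.

\begin{theorem}\label{th:bounds}
Consider the $n$-dimensional integrator with $Q\succ0$, $R\succ0$ and any $h>0$.
Let
\begin{align*}
\mu_j=\frac{\lambda_j}{\Tr(RQ)},\qquad
\sigma=\sum_{j=1}^n\frac{\mu_j}{1+4\mu_j}.
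\end{align*}
Then
\begin{align}\label{eq:chain}
1+\frac2n\;\leq\;\frac12+\frac1{2\sigma}\;\leq\;\Jr\;\leq\;1+2\mu_1 ,
\end{align}
and the following statements hold.
\begin{enumerate}
\item[(i)] If $n=1$, then $\Jr=3$. If $n\geq2$, then $1+\frac2n\leq\Jr<3$.
\item[(ii)] $\Jr=1+\frac2n$ if and only if all eigenvalues of $RQ$ are equal.
\item[(iii)] As $Q$ and $R$ vary, $\Jr\to3$ if and only if $\mu_1\to1$, that is, all eigenvalues of $RQ$ but the largest tend to zero relative to the largest.
\end{enumerate}
In particular, both bounds in (i) are tight for every $n\geq2$.
\end{theorem}
\begin{proof}
See the appendix, where only Lemma~\ref{lem:ito} is used.
\end{proof}

\begin{remark}
The lower estimate in \eqref{eq:chain} is guaranteed by sampling whenever $\xH^\intercal Q\xH$ reaches $h\Tr(RQ)$.
This is a level-triggered rule of the usual kind.
Since it depends on $\xH$ only, Theorem~\ref{th:bounds} also holds if one admits only schemes of that form, as is done in \cite{source}.
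\end{remark}

\subsection{Relation to the Closed-Form Solution}\label{sec:closed}
The next result is known from \cite[Paper~II]{toivo12} and \cite[Thms.~3 and~4]{source}, and Theorem~\ref{th:bounds} does not depend on it.
We rederive it from Lemma~\ref{lem:ito} so that our $\Je$ can be identified with the expression in \cite{source} without appeal to those works.

\begin{theorem}\label{th:closed}
For $Q\succ0$ and $R\succ0$, the equation
\begin{align}\label{eq:riccati}
PRP+\tfrac12\Tr(RP)P=Q
\end{align}
has exactly one solution $P\succ0$, and $s=\Tr(RP)$ is the only positive root of
\begin{align}\label{eq:scalar}
(n+4)s=\sum_{j=1}^n\sqrt{s^2+16\lambda_j}.
\end{align}
For every $h>0$ we have $\Je=s^2/4$, attained by sampling whenever $\xH^\intercal P\xH$ reaches $sh$.
For $\rho>0$, the threshold $sh=2\sqrt\rho$ minimizes $\JH+\rho f$.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

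\section{NUMERICAL EXAMPLE}
In the integrator example of \cite{source}, both $Q$ and $R$ have eigenvalues $1$ and $5$, and their eigenvectors differ by a rotation through $\pi/8$.
Thus $\Tr(RQ)=18+4\sqrt2$ and $\det(RQ)=25$, which gives $\mu_1\approx0.953$ and $\sigma\approx0.2375$.
From \eqref{eq:chain},
\begin{align*}
2.60\leq\Jr\leq2.91 .
\end{align*}
The value reported in \cite{source} is $\Jr\approx2.63$.
In this example, triggering on the running cost is within about one percent of optimal.

\section{CONCLUSION AND FUTURE WORK}
For integrators with positive definite cost and noise matrices, the tight comparison of periodic and optimal event-based sampling follows from It\^o's formula, the Cauchy--Schwarz inequality and the concavity of one scalar function.
The optimal scheme does not have to be found.
Our argument relies on the absence of drift in the reset system.
Whether other test functions give useful bounds for plants with drift is left for future work.

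\section*{Appendix}
\subsection*{Proof of Theorem \ref{th:bounds}}
Scaling $Q$ does not change $\Jr$, so we may assume $\Tr(RQ)=1$.
Then $\lambda_j=\mu_j$, $\Lap q=1$ and $\Jr=1/(2\Je)$.
Lemma~\ref{lem:ito} with $g=q$ gives, for every scheme,
\begin{align}\label{eq:first}
\E\sum_i q(\xi_i)=T .
\end{align}
For a quadratic form $v(x)=\sum_j a_jx_j^2$, the product rule $\Lap(qv)=q\Lap v+v\Lap q+\nabla q^\intercal\nabla v$ reads
\begin{align}\label{eq:product}
\Lap(qv)=\Bigl(\sum_j a_j\Bigr)q+\sum_j(1+4\mu_j)a_jx_j^2 .
\end{align}
We make two choices of $v$.

\emph{Upper estimate.}
Take $v=q$.
Then \eqref{eq:product} gives $\Lap(q^2)\leq(2+4\mu_1)q$.
For any scheme with $f=1/h$, it follows from \eqref{eq:first}, the Cauchy--Schwarz inequality and \eqref{eq:ito} that
\begin{align*}
T^2\leq\E N_T\cdot\E\sum_i q(\xi_i)^2\leq(2+4\mu_1)\,\E N_T\cdot C_T .
\end{align*}
Dividing by $T^2$ and letting $T\to\infty$, we obtain $\JH\geq h/(2+4\mu_1)$.
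Hence $\Jr\leq1+2\mu_1$.

\emph{Lower estimate.}
Sample whenever $q(x)$ reaches $h$.
By continuity of $W$, these times do not accumulate.
All increments satisfy $q(\xi_i)\leq h$, with equality for all but the last.
Thus \eqref{eq:first} gives $h(\E N_T-1)\leq T\leq h\,\E N_T$, so $f=1/h$.

Now take $a_j=\mu_j/(1+4\mu_j)$.
Then $v\geq0$, $\Lap v=\sigma$, and \eqref{eq:product} becomes $\Lap(qv)=(1+\sigma)q$.
Applying \eqref{eq:ito} to $qv$ and to $v$,
\begin{align*}
(1+\sigma)C_T=\E\sum_i q(\xi_i)v(\xi_i)\leq h\,\E\sum_i v(\xi_i)=h\sigma T .
\end{align*}
Hence $\Je\leq\sigma/(1+\sigma)$, that is, $\Jr\geq\frac12+\frac1{2\sigma}$.

\emph{Consequences.}
The function $t\mapsto t/(1+4t)$ is strictly concave for $t\geq0$, and $\sum_j\mu_j=1$.
Therefore $\sigma\leq n/(n+4)$, with equality only if every $\mu_j$ equals $1/n$.
This is the first inequality in \eqref{eq:chain}, and it is strict unless the eigenvalues are equal.
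If they are equal, then $\mu_1=1/n$ and the two ends of \eqref{eq:chain} coincide.
This proves (ii) and the case $n=1$.
For $n\geq2$ we have $\mu_1<1$, which completes (i).
Finally, $\mu_1\to1$ implies $\sigma\to\frac15$, so both estimates of $\Jr$ in \eqref{eq:chain} tend to $3$.
Conversely, $\Jr\to3$ forces $\mu_1\to1$ by the upper estimate.
This proves (iii).
\hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:closed}}
Here $Q$ is not rescaled.
With $\bar P=S^\intercal PS$ we have $s=\Tr\bar P$, and \eqref{eq:riccati} becomes
\begin{align*}
\bigl(\bar P+\tfrac s4I\bigr)^2=\Lambda+\tfrac{s^2}{16}I .
\end{align*}
Taking positive definite square roots, we see that $P\succ0$ solves \eqref{eq:riccati} exactly when $\bar P=\diag\{p_j(s)\}$ and $\sum_jp_j(s)=s$, where
\begin{align*}
p_j(s)=\tfrac14\bigl(\sqrt{s^2+16\lambda_j}-s\bigr).
\end{align*}
Each $p_j$ is positive, continuous and decreasing on $[0,\infty)$.
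So the equation $\sum_jp_j(s)=s$, which is \eqref{eq:scalar}, has exactly one positive root.

The form $r(x)=x^\intercal\bar Px=\xH^\intercal P\xH$ satisfies $\Lap r=s$ and $\Lap(r^2)=2sr+4|\bar Px|^2=4q$.
By \eqref{eq:ito}, every scheme has
\begin{align*}
\E\sum_i r(\xi_i)=sT,\qquad \E\sum_i r(\xi_i)^2=4C_T .
\end{align*}
The Cauchy--Schwarz inequality gives $s^2T^2\leq4\,\E N_T\cdot C_T$.
Thus $\JH\geq s^2/(4f)$ if $0<f<\infty$, and $\JH=\infty$ if $f=0$.

If we sample whenever $r(x)$ reaches $sh$, then $sh(\E N_T-1)\leq sT\leq sh\,\E N_T$, so $f=1/h$.
Moreover $r(\xi_i)\leq sh$, so $4C_T\leq s^2hT$.
This scheme therefore attains the lower bound, and $\Je=s^2/4$.
Lastly, every scheme with finite $\JH+\rho f$ satisfies
\begin{align*}
\JH+\rho f\geq\frac{s^2}{4f}+\rho f\geq s\sqrt\rho ,
\end{align*}
and the threshold scheme with $sh=2\sqrt\rho$ gives equality throughout.
\hfill$\blacksquare$

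\end{document}
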